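# Minimax convergence rates of penalized regression under misspecified total variation: convexity is the obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bannick and Simon (2023) bounded the error of penalized regression when the order $k$ of a total variation penalty exceeds the order $\ell$ of the regression function. Their rate is polynomially slower than the minimax rate. We ask whether this loss comes from penalizing the wrong derivative or from penalizing it convexly. We prove that no convex, shift-invariant penalty that increases with $|f^{(k)}|$ improves on their rate, however it is tuned. We then raise the increments in the definition of total variation to a power $0<q\le 1$ and determine the exact rate for every $q$. It is minimax, with no logarithmic factor, if and only if $q\le(2\ell-1)/(k+\ell-1)$. With $q=1/k$, one estimator attains the minimax rate for all $\ell\le k$ at once.

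## 1 Introduction

Consider observations

$$y_i=f^*(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{1}$$

with independent $N(0,\sigma^2)$ errors. Given a penalty $\Omega$ and a tuning parameter $\lambda$, penalized regression estimates $f^*$ by

$$\hat f\in\arg\min_f\ \|y-f\|_n^2+\lambda\,\Omega(f),\tag{2}$$

where $\|\cdot\|_n$ is the empirical norm. For an integer $k\ge1$ and an exponent $q>0$, define

$$P_{k,q}(f)=\sup\sum_i\big|f^{(k-1)}(v_{i+1})-f^{(k-1)}(v_i)\big|^q,\tag{3}$$

with the supremum taken over finite increasing sequences in $[0,1]$. Then $P_k=P_{k,1}$ is the $k$th-order total variation, which underlies locally adaptive regression splines (Mammen and van de Geer, 1997) and trend filtering (Tibshirani, 2014). Write $\mathcal F_k=\{f:P_k(f)<\infty\}$.

On balls of $\mathcal F_\ell$, the minimax rate for the mean squared error is $n^{-2\ell/(2\ell+1)}$, and the penalty $P_\ell$ attains it. Simon and Shojaie (2021) studied the use of $P_k$ with $k>\ell$. Bannick and Simon (2023) improved their bound to $n^{-2k(2\ell-1)/(4k\ell-1)}$ and hypothesized that this rate is sharp.

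It is natural to read this rate as the price of measuring roughness with the wrong derivative. We ask whether every penalty on the size of the $k$th derivative must pay that price. Every convex, shift-invariant one must, which in particular confirms the hypothesis. But the loss disappears when the exponent in (3) is lowered to

$$q^*=\frac{2\ell-1}{k+\ell-1},$$

and for no larger exponent. For example, linear splines with a square-root penalty on their changes of slope are minimax over functions of bounded variation, including discontinuous ones.

Concave power penalties go back to Frank and Friedman (1993), and concave penalties have been used to select spline knots (Peng, 2012). The limit $q\to0$ counts knots, and its risk bounds carry logarithmic factors (Shen et al., 2022). The closest theory that we know of gives upper bounds in other settings. Miller and Hohage (2022) treat oversmoothing penalties, including wavelet penalties with exponent below one. Zhang and Wang (2023) relate weight decay in deep networks to a power penalty and obtain rates that approach the minimax rate as the exponent tends to zero. Adaptation without logarithms is also possible by other methods (Donoho and Johnstone, 1995). Our contribution is to determine what a penalty on a single, misspecified derivative can achieve. To our knowledge, the barrier for convex penalties, the exact rates for $q<1$ and the threshold $q^*$ are new. Table 1 summarizes them.

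**Table 1.** Rates over $\mathcal F_\ell$ for penalties of order $k>\ell$. Here $s=k-1+1/q$.

| Source | Penalty | Rate | Type of bound |
|---|---|---|---|
| Bannick and Simon (2023) | $P_k$ | $n^{-2k(2\ell-1)/(4k\ell-1)}$ | upper |
| Theorem 2 | any convex penalty of order $k$ | $n^{-2k(2\ell-1)/(4k\ell-1)}$ | lower |
| Theorem 4 | $P_{k,q}$, $\ q^*<q\le1$ | $n^{-2s(2\ell-1)/\{2s(2\ell-1)+2k-1\}}$ | upper and lower |
| Theorem 4 | $P_{k,q}$, $\ 0<q\le q^*$ | $n^{-2\ell/(2\ell+1)}$ | upper and lower |

## 2 Preliminaries

The existing bounds compare $\hat f$ with an approximation to $f^*$ that has a finite penalty. Bannick and Simon convolve $f^*$ with a higher-order kernel of bandwidth $\delta$. The squared approximation error is $O(\delta^{2\ell-1})$ and the penalty is $O(\delta^{\ell-k})$. Balancing their contributions gives the following result, which we quote for comparison.

**Theorem 1 (Theorem 2 of Bannick and Simon, 2023).** *Let $f^*\in\mathcal F_\ell$ and $k>\ell$. For $\Omega=P_k$ and a suitable $\lambda\asymp n^{-2k(k+\ell-1)/(4k\ell-1)}$, the estimator (2) satisfies $\|\hat f-f^*\|_n^2=O_p\{n^{-2k(2\ell-1)/(4k\ell-1)}\}$.*

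From now on, the penalty used for estimation has order $k\ge2$, and $\nu=\sigma/\sqrt n$. Derivatives in (3) are taken right-continuous on $[0,1)$ and left-continuous at $1$, while $f^{(0)}$ is $f$ itself. Constants $c,C$ may depend on the orders, the exponents and the constant $A$ in (8). In asymptotic statements $\sigma$ is fixed and they may depend on it too. Let $\operatorname{osc}_I h=\sup_{u,v\in I}|h(u)-h(v)|$. For every order and exponent, and any intervals with disjoint interiors,

$$\sum_I\big(\operatorname{osc}_I f^{(k-1)}\big)^q\le P_{k,q}(f).\tag{4}$$

To any order and any exponent in $(0,2)$ we attach an index and a smoothness,

$$\gamma(k,q)=\frac{1/q-1/2}{k-1/2},\qquad s(k,q)=k-1+\frac1q=\Big(k-\frac12\Big)\{1+\gamma(k,q)\}.\tag{5}$$

We also define the *effective number of knots* $N=N_{k,q}(f)$ by

$$P_{k,q}(f)=N\,(\nu N^{k-1/2})^q,\qquad\text{that is,}\qquad P_{k,q}(f)^{1/q}=\nu N^{s(k,q)+1/2}.\tag{6}$$

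A spline bump of width $1/N$ and norm $\nu$ has jumps of order $\nu N^{k-1/2}$ in its $(k-1)$th derivative. So $N$ is the number of noise-sized bumps that the penalty of $f$ would pay for. For $q\le1$, both $P_{k,q}$ and $N_{k,q}$ are subadditive, and a spline whose $(k-1)$th derivative has jumps $\beta_j$ has $P_{k,q}=\sum_j|\beta_j|^q$.

Our lower bounds cover all tuning rules. Call $\hat f$ an *$\Omega$-fit* if $\Omega(\hat f)<\infty$ and

$$\|y-\hat f\|_n^2\le\|y-f\|_n^2+\nu^2\qquad\text{whenever }\Omega(f)\le\Omega(\hat f).\tag{7}$$

Every solution of (2), for every $\lambda>0$, is an $\Omega$-fit. So is every least squares estimate under a constraint on $\Omega$.

## 3 A barrier for convex penalties

For $f\in\mathcal F_k$, let $\mu_f=|df^{(k-1)}|$ be the absolute value of its $k$th derivative, viewed as a finite measure on the circle $\mathbb R/\mathbb Z$. The function $f$ need not be periodic. We call $\Omega(f)=\Phi(\mu_f)$ a *convex penalty of order $k$* if each sublevel set of $\Phi$

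1. is convex and weakly closed;
2. is invariant under rotations of the circle;
3. contains, along with any $\mu$, every nonnegative measure $\mu'\le\mu$.

Examples are $P_k$, the Sobolev penalties $\int|f^{(k)}|^r$ with $r>1$, Huber-type penalties on $f^{(k)}$, and weighted sums and maxima of these.

Our hard example is a single knot,

$$f_\ell(x)=(x-1/2)_+^{\ell-1}/(\ell-1)!,\qquad f_1(x)=1(x>1/2).$$

Up to scale, $f_1$ and $f_2$ are the functions simulated by Simon and Shojaie (2021).

**Theorem 2 (Lower Bound for Convex Penalties).** *Let $k>\ell$ and $f^*=f_\ell$. There is $c>0$ such that, with probability tending to one,*

$$\|\hat f-f^*\|_n^2\ge c\,n^{-2k(2\ell-1)/(4k\ell-1)}$$

*simultaneously for all convex penalties $\Omega$ of order $k$ and all $\Omega$-fits $\hat f$.*

The penalty may therefore be selected from this class using $n$, the data and even $f^*$. Together with Theorem 1, this shows that total variation has the best rate in the class.

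The reason is as follows. An accurate estimate of $f_\ell$ has a large mass of $\mu_{\hat f}$ near $1/2$. A convex penalty charges no more when that mass is spread over $[0,1]$, and least squares prefers to spread it and fit the noise.

## 4 Minimax convergence rates using concave penalties

When $q<1$, the penalty $P_{k,q}$ makes concentrated mass cheaper than spread mass. To exploit this, we replace the single bandwidth of Bannick and Simon (2023) by one that shrinks where the function varies most. The next lemma shows that this converts a function with a small penalty of order $\ell$ into one with a small penalty of order $k$.

**Lemma 1 (Upper Bound on Approximation Error and Penalty).** *Let $1\le\ell\le k$, $0<q\le1$ and $0<p<2$, with $\gamma(\ell,p)\le\gamma(k,q)$. If $m\in\{1,\dots,n\}$ and $N_{\ell,p}(g)\le m$, there is a spline $\tilde g$ of degree $k-1$ with*

$$\|g-\tilde g\|_n^2\le C\nu^2m,\qquad N_{k,q}(\tilde g)\le Cm.$$

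**Lemma 2 (Upper Bound on the Noise Term).** *Let $0<q\le1$ and $\omega=1/\{2s(k,q)\}$. There is a random variable $W\ge0$ with $EW\le C$ such that every $f$ with $P_{k,q}(f)<\infty$ satisfies, with $a=\|f\|_n/\nu$,*

$$|\langle\epsilon,f\rangle_n|\le\nu^2\Big[aW^{1/2}+C\min\big\{a^{1-\omega}N_{k,q}(f)^{(1+\omega)/2},\ a\,n^{1/2}\big\}\Big].$$

We choose $\lambda$ from the data by adding a complexity term, in the spirit of van de Geer (2001). Let $(\hat f_{k,q},\hat m)$ minimize, to within $\nu^2$,

$$\|y-f\|_n^2+\lambda_mP_{k,q}(f)+A\nu^2m,\qquad\lambda_m=A\nu^{2-q}m^{-q(k-1/2)},\tag{8}$$

over $f$ and $m\in\{1,\dots,n\}$. This estimator is a $P_{k,q}$-fit. It uses $\sigma$ but no information about $f^*$.

**Theorem 3 (Oracle Inequality Across Orders).** *Let $0<q\le1$. There is $A_0$, depending only on $k$ and $q$, such that the following holds for $A\ge A_0$. If $1\le\ell\le k$, $0<p<2$ and $\gamma(\ell,p)\le\gamma(k,q)$, then for all $n$, $\sigma$ and $f^*$,*

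$$E\|\hat f_{k,q}-f^*\|_n^2\le C\inf_{g:\,N_{\ell,p}(g)\le n}\Big[\|g-f^*\|_n^2+\nu^2\{1+N_{\ell,p}(g)\}\Big].$$

For $p=1$, the condition on the indices is $q\le q^*$, and

$$\nu^2N_{\ell,1}(g)=(\sigma^2/n)^{2\ell/(2\ell+1)}P_\ell(g)^{2/(2\ell+1)}.$$

This is the remainder in the oracle inequality of Simon and Shojaie (2021) for a well-tuned penalty of order $\ell$. Since $q^*\ge1/k$, the single estimator $\hat f_{k,1/k}$ satisfies this inequality, up to constants, for all the orders $1,\dots,k$.

We now give the exact rates. Let $\mathcal B_{\ell,p}=\{f:P_{\ell,p}(f)\le1\}$, so that $\mathcal B_{\ell,1}$ is the unit ball of $\mathcal F_\ell$.

**Theorem 4 (Exact Convergence Rates).** *Let $k>\ell\ge1$, $0<q\le1$, $0<p<2$ and $A\ge A_0$. Put*

$$t_0=(\ell-\tfrac12)\{1+\gamma(\ell,p)\},\qquad t_1=(\ell-\tfrac12)\{1+\gamma(k,q)\},\qquad t=\min(t_0,t_1).$$

*The following hold for large $n$.*

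*(a) The maximal risk of $\hat f_{k,q}$ over $\mathcal B_{\ell,p}$ is at most $Cn^{-2t/(2t+1)}$. Every estimator that is a $P_{k,q}$-fit has maximal risk at least $cn^{-2t/(2t+1)}$.*

*(b) At $f^*=f_\ell$, the risk of $\hat f_{k,q}$ is at most $Cn^{-2t_1/(2t_1+1)}$. With probability tending to one, all $P_{k,q}$-fits have squared error at least $cn^{-2t_1/(2t_1+1)}$.*

*(c) The minimax rate over $\mathcal B_{\ell,p}$ is $n^{-2t_0/(2t_0+1)}$. It can be attained with the penalty $P_{k,q}$ if and only if $\gamma(k,q)\ge\gamma(\ell,p)$. For $p=1$, this condition is $q\le(2\ell-1)/(k+\ell-1)$.*

The earlier simulations considered $(k,\ell)=(2,1)$, $(3,1)$ and $(3,2)$. The best rate exponents for convex penalties in these cases are $4/7$, $6/11$ and $18/23$. They rise to the minimax values $2/3$, $2/3$ and $4/5$ at $q=1/2$, $1/3$ and $3/4$. Taking $q=1$ in Theorem 4 also identifies the rate in Theorem 1 as the minimax rate of the larger ball $\mathcal B_{\ell,p}$ with $p=(2k-1)/(k+\ell-1)$.

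Although (8) is not convex, it can be minimized to the required accuracy in polynomial time.

**Proposition 1 (Computation).** *Fix $k$, $q$ and $A$, and let $n\ge k$. A version of $\hat f_{k,q}$ can be computed with a number of arithmetic operations and evaluations of powers that is polynomial in $n+\|y\|_n/\sigma$.*

The degree of this polynomial is large, and we make no claim about local minima found by faster methods. We also note that Theorem 2 does not cover penalties that weight locations unequally or that use the sign of $f^{(k)}$.

# Appendix

Appendix A proves the upper bounds, Appendix B the lower bounds, and Appendix C Proposition 1. Without subscripts or arguments, $N$, $s$ and $\gamma$ refer to the pair $(k,q)$.

## A Upper Bounds

### A.1 Approximation with a Variable Bandwidth

We partition $[0,1]$ adaptively, following the idea of Birman and Solomjak (1967), and join Taylor polynomials across each cell. The count of cells is similar to the weak-type estimates of Cohen et al. (2003).

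**Proof of Lemma 1.** Write $\gamma_0=\gamma(\ell,p)>0$. For a closed interval $I$, put

$$o_I=\operatorname{osc}_Ig^{(\ell-1)},\qquad e(I)=\Big(\frac{o_I}{\nu m^{\ell-1/2}}\Big)^p,\qquad w(I)=(m|I|)^{-1/\gamma_0}.$$

By (4) and (6), $\sum e(I)\le m$ over any intervals with disjoint interiors.

*The partition.* Start from the $m$ cells with endpoints $\lfloor in/m\rfloor/n$, $0\le i\le m$. Their lengths lie in $[1/(2m),2/m]$. Split a cell whenever $e(I)>w(I)$. If it has interior design points, split at one nearest its midpoint. Otherwise split at the midpoint. Each child has between $1/3$ and $2/3$ of the length of its parent, and each cell has at most $n|I|$ interior design points. The process stops because $e(I)\le m$, while $w(I)\to\infty$ as $|I|\to0$.

Let $\mathcal L$ be the final partition. We claim that

$$\sum_{I\in\mathcal L}w(I)\le Cm.\tag{9}$$

Call a split cell minimal if neither of its children is split. Minimal cells have disjoint interiors, so their weights $w$ sum to at most $\sum e(I)\le m$. Every split cell is minimal or is an ancestor of a minimal cell. Passing from a child to its parent multiplies $w$ by at most $(2/3)^{1/\gamma_0}$. Summing geometric series, the weights of all split cells total at most $Cm$. Finally, a cell of $\mathcal L$ is either an initial cell, with weight at most $2^{1/\gamma_0}$, or one of the two children of a split cell, with at most $3^{1/\gamma_0}$ times that cell's weight. This proves (9).

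Cells of $\mathcal L$ satisfy $e(I)\le w(I)$. Since $1/(p\gamma_0)=\ell-1/2+1/(2\gamma_0)$, this reads

$$o_I\,|I|^{\ell-1/2}\le\nu\,w(I)^{1/2}.\tag{10}$$

*The spline.* Let $I=[b,b']\in\mathcal L$, and let $T_b$ and $T_{b'}$ be the Taylor polynomials of $g$ of degree $\ell-1$ at its endpoints. Each is within $o_I|I|^{\ell-1}$ of $g$ on $I$. Put $d_r=b+r|I|/(k+1)$ for $r=1,\dots,k$. The functions $(x-d_r)^{k-1}$ form a basis of the polynomials of degree less than $k$. Rescaling $I$ to unit length therefore gives

$$T_{b'}(x)-T_b(x)=\sum_{r=1}^k\beta_r\frac{(x-d_r)^{k-1}}{(k-1)!},\qquad|\beta_r|\le Co_I|I|^{\ell-k}.$$

On $I$, define $\tilde g(x)=T_b(x)+\sum_r\beta_r(x-d_r)_+^{k-1}/(k-1)!$. It equals $T_b$ near $b$ and $T_{b'}$ near $b'$. The pieces thus join into a spline whose only knots are the points $d_r$. This spline agrees with $g$ at all cell endpoints, and $|\tilde g-g|\le Co_I|I|^{\ell-1}$ on $I$.

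*The bounds.* By (9) and (10),

$$\|g-\tilde g\|_n^2\le C\sum_{I\in\mathcal L}o_I^2|I|^{2\ell-1}\le C\nu^2m.$$

Inequality (10) also gives

$$|\beta_r|\le C\nu\,w(I)^{1/2}|I|^{-(k-1/2)}=C\nu m^{k-1/2}\,w(I)^{1/2+\gamma_0(k-1/2)}.$$

The hypothesis $\gamma_0\le\gamma(k,q)$ says exactly that $q\{1/2+\gamma_0(k-1/2)\}\le1$. Since $w(I)\ge2^{-1/\gamma_0}$, it follows that

$$P_{k,q}(\tilde g)\le C(\nu m^{k-1/2})^q\sum_{I\in\mathcal L}w(I)\le Cm(\nu m^{k-1/2})^q.$$

By (6), $N(\tilde g)\le Cm$. ∎

### A.2 The Noise Term

For $q=1$, bounds like Lemma 2 are usually derived from metric entropy (Mammen and van de Geer, 1997). We give a direct proof for all $q\le1$, using a discrete version of the multiwavelets of Alpert (1993).

**Proof of Lemma 2.** Let $S_j\subset\mathbb R^n$ consist of the vectors that are polynomials of degree less than $k$ on each dyadic interval $((i-1)2^{-j},i2^{-j}]$. These spaces are nested, and $S_j=\mathbb R^n$ once $2^j\ge n$. Hence $\mathbb R^n$ is the orthogonal sum of $S_0$ and of spaces $D_I$, one for each dyadic interval $I$ at each level $j$ with $2^j<n$. The space $D_I$ has dimension at most $k$. Its elements are supported in $I$ and are orthogonal to polynomials of degree less than $k$.

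Let $\nu\theta_I$ and $\nu z_I$ be the empirical norms of the projections of $f$ and $\epsilon$ on $D_I$. Write $|\theta|_{r,j}=(2^{-j}\sum_I\theta_I^r)^{1/r}$, with the sum over level $j$, and similarly for $z$. An interval of level $j$ contains at most $2n2^{-j}$ design points. Subtracting a Taylor polynomial gives $\nu\theta_I\le\sqrt2\,2^{-j(k-1/2)}\operatorname{osc}_If^{(k-1)}$. By orthogonality, (4) and (6),

$$|\theta|_{2,j}\le a2^{-j/2},\qquad|\theta|_{q,j}\le\sqrt2\,\{N(f)2^{-j}\}^{s+1/2}.\tag{11}$$

Since $2s>2/q-1$, we can fix $\tau$ with $1/(2s)<\tau<q/(2-q)$. Define $r$ by $1/r=(1-\tau)/2+\tau/q$. Then $1<r<2$, and its conjugate exponent satisfies $2<r'<\infty$.

Let $K$ be the $L^{r'}$ norm of a chi variable with $k$ degrees of freedom. Call level $j$ *bad* if $|z|_{r',j}>K+1$. The quantity $|z|_{r',j}$ has mean at most $K$ and is a $2^{-j/r'}$-Lipschitz function of $\epsilon/\sigma$. By Gaussian concentration, level $j$ is bad with probability at most $\exp(-2^{2j/r'}/2)$. Let $\nu^2W$ be the squared empirical norm of the projection of $\epsilon$ on $S_0$ and the bad levels. The Cauchy–Schwarz inequality gives

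$$EW\le k+C\sum_j2^j\exp(-2^{2j/r'}/4)\le C.$$

These components contribute at most $\nu^2aW^{1/2}$ to $|\langle\epsilon,f\rangle_n|$.

The other levels contribute nothing if $a=0$ or $N(f)=0$. Otherwise define $m_*$ by $m_*^s=N(f)^{s+1/2}/a$. On a level that is not bad, Hölder's inequality and (11) give

$$\sum_I\theta_Iz_I\le C2^j\min\big\{|\theta|_{2,j},\ |\theta|_{2,j}^{1-\tau}|\theta|_{q,j}^{\tau}\big\}\le Ca2^{j/2}\min\{1,(m_*2^{-j})^{s\tau}\}.$$

Because $s\tau>1/2$, the sum over levels with $2^j<n$ is at most $Ca\min(m_*,n)^{1/2}$. Finally, $am_*^{1/2}=a^{1-\omega}N(f)^{(1+\omega)/2}$. ∎

### A.3 Proof of Theorem 3

Write $\hat f=\hat f_{k,q}$. By (6), the last two terms of (8) add up to

$$A\nu^2m\big[1+\{N(f)/m\}^{1+q(k-1/2)}\big]\ge A\nu^2N(f).$$

Given $g$, take $m=\max\{1,\lceil N_{\ell,p}(g)\rceil\}\le n$ and let $\tilde g$ come from Lemma 1. Comparing $(\hat f,\hat m)$ with $(\tilde g,m)$ in (8) gives

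$$\|\hat f-f^*\|_n^2+A\nu^2N(\hat f)\le\|\tilde g-f^*\|_n^2+2\langle\epsilon,\hat f-\tilde g\rangle_n+C\nu^2m.$$

By Lemma 2, Young's inequality and subadditivity, there is $A_0=A_0(k,q)$ with

$$2\langle\epsilon,\hat f-\tilde g\rangle_n\le\tfrac14\|\hat f-\tilde g\|_n^2+A_0\nu^2\{W+N(\hat f)+N(\tilde g)\}.$$

The first term on the right is at most $\frac12\|\hat f-f^*\|_n^2+\frac12\|\tilde g-f^*\|_n^2$. For $A\ge A_0$, we conclude that

$$\|\hat f-f^*\|_n^2\le3\|\tilde g-f^*\|_n^2+C\nu^2(m+W)\le6\|g-f^*\|_n^2+C\nu^2(m+W).$$

Taking expectations completes the proof. ∎

## B Lower Bounds

### B.1 Two Properties of Accurate Estimates

We first show that a very accurate estimate of $f_\ell$ has a large penalty. We then show that the same penalty would pay for a function with a smaller residual sum of squares. Locating a least squares estimate by such a comparison is in the spirit of Chatterjee (2014), although here we use no convexity.

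Fix $k>\ell$, $0<q\le1$ and $f^*=f_\ell$. With $t_1$ as in Theorem 4, put

$$m_1=\nu^{-1/(t_1+1/2)},\qquad\delta=m_1^{-(1+\gamma)},\qquad J=[\tfrac12-\delta,\tfrac12+\delta].$$

By (5),

$$\delta^{2\ell-1}=\nu^2m_1\asymp n^{-2t_1/(2t_1+1)},\qquad\delta^{\ell-k}=\nu m_1^{s+1/2}.\tag{12}$$

Moreover $m_1\to\infty$, $m_1/n\to0$, $\delta\to0$, and $n\delta\ge n\delta^{2\ell-1}=\sigma^2m_1\to\infty$.

**Lemma B.1 (Lower Bound on the Penalty).** *For every $M\ge1$ there is $\eta\in(0,1]$ such that, for large $n$, every $f$ with $P_{k,q}(f)<\infty$ and $\|f-f^*\|_n^2\le\eta\nu^2m_1$ satisfies*

$$\operatorname{osc}_Jf^{(k-1)}\ge M\delta^{\ell-k}\qquad\text{and}\qquad N(f)\ge M^{1/(s+1/2)}m_1.$$

*Proof.* The second inequality follows from the first by (4), (6) and (12). Suppose that the first fails. Let $\kappa=2^{-\ell}/(k!M)$ and $h=\lfloor\kappa n\delta\rfloor/n$, so that $\kappa\delta/2\le h\le\kappa\delta$ for large $n$.

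For a design point $x\in[\frac12+\frac h2,\frac12+h]$, consider the $k$th backward difference $\nabla_h^k$. It uses the design points $x,x-h,\dots,x-kh$. They all lie in $J$, and $f^*$ vanishes at all but the first. Hence

$$\nabla_h^kf^*(x)\ge\frac{(h/2)^{\ell-1}}{(\ell-1)!},\qquad|\nabla_h^kf(x)|\le h^{k-1}\operatorname{osc}_Jf^{(k-1)}\le M\kappa h^{\ell-1}.$$

The second bound is at most half of the first. So $|f-f^*|\ge ch^{\ell-1}$ at one of these $k+1$ points. There are at least $nh/4$ choices of $x$, and they use disjoint sets of points. Thus

$$\|f-f^*\|_n^2\ge ch^{2\ell-1}\ge c(\kappa/2)^{2\ell-1}\nu^2m_1,$$

which is a contradiction for small $\eta$. ∎

Next we construct functions that fit the noise. Fix a continuous function $\psi$ that is positive on $(0,1)$ and zero elsewhere. For $m\le n/4$ and $1\le i\le m$, let $\psi_{m,i}$ be $\psi(mx-i+1)$ divided by its empirical norm. That norm is at least $cm^{-1/2}$, because the middle half of the support contains at least $n/(4m)$ design points. For fixed $m$ these functions are orthonormal, so the variables $\xi_{m,i}=\langle\epsilon,\psi_{m,i}\rangle_n/\nu$ are independent standard normal. Define

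$$u_m=\nu\sum_{i=1}^m\operatorname{sign}(\xi_{m,i})\,\psi_{m,i}.$$

**Lemma B.2 (A Better Fit to the Data).** *Let $K\ge1$ and $c_0\in(0,1/4]$. Suppose that $g=g_n$ satisfies*

$$\|g-f^*\|_n^2\le K\nu^2m_1,\qquad N(g)\le Km_1.\tag{13}$$

*There is $M_0$ such that the following holds with probability tending to one. For every $f$ with $\|f-f^*\|_n^2\le\nu^2m_1$ and $M_0m_1\le N(f)<\infty$, there is $m\le c_0\min\{N(f),n\}$ with*

$$\|y-g-u_m\|_n^2+\nu^2<\|y-f\|_n^2.$$

*Proof.* We work on the event that $W\le m_1$ and that $\sum_i|\xi_{m,i}|\ge3m/4$ for every power of two $m\in[m_1,n/4]$. Since $E|\xi_{m,i}|=\sqrt{2/\pi}>3/4$, the inequalities of Markov and Chebyshev show that this event has probability at least $1-C/m_1$.

Take $M_0\ge\max(K,2/c_0)$ and put $D=\min\{N(f),n\}$. For large $n$, we have $D\ge M_0m_1$. Let $m$ be the power of two in $(c_0D/2,c_0D]$, so that $m\in[m_1,n/4]$. In the rest of this proof, constants may depend on $K$ but not on $M_0$. First,

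$$\begin{aligned}\|y-g\|_n^2-\|y-g-u_m\|_n^2&=2\langle\epsilon,u_m\rangle_n-\|u_m\|_n^2+2\langle f^*-g,u_m\rangle_n\\&\ge\nu^2\{m/2-2(Km_1m)^{1/2}\}\\&\ge\nu^2D\,(c_0/4-CM_0^{-1/2}).\end{aligned}$$

Second, $\|f-g\|_n\le C\nu m_1^{1/2}$ and $N(f-g)\le2N(f)$. Apply Lemma 2 to $f-g$, using the first term of the minimum if $N(f)\le n$ and the second otherwise. Since $m_1\le n$, this gives

$$\begin{aligned}\|y-g\|_n^2-\|y-f\|_n^2&\le2\langle\epsilon,f-g\rangle_n+K\nu^2m_1\\&\le C\nu^2m_1^{(1-\omega)/2}D^{(1+\omega)/2}\\&\le C\nu^2D\,M_0^{-(1-\omega)/2}.\end{aligned}$$

For large $M_0$, the first reduction exceeds the second by at least $c_0\nu^2D/8$. This is greater than $\nu^2$ for large $n$. ∎

### B.2 Proof of Theorem 2

We use Section B.1 with $q=1$. Then $s=k$ and $\nu^2m_1\asymp n^{-2k(2\ell-1)/(4k\ell-1)}$.

For $g$ we take the approximation of Bannick and Simon (2023). Let $H$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell-1$. Put $H_\delta=\delta^{-1}H(\cdot/\delta)$ and $g=f^*\star H_\delta$, where $f^*$ is extended to $\mathbb R$ by its formula. Then $g=f^*$ outside $J$, and $|g-f^*|\le C\delta^{\ell-1}$ on $J$. Also,

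$$|g^{(k)}(x)|=|H_\delta^{(k-\ell)}(x-\tfrac12)|\le C_1\delta^{\ell-k-1}1_J(x).\tag{14}$$

By (12) and $n\delta\to\infty$, condition (13) holds for some $K$.

Take $\psi$ smooth on $\mathbb R$. Then $\|u_m^{(k)}\|_\infty\le C\nu m^{k+1/2}$. By (6), we can fix $c_0\le1/4$ so that

$$\|u_m^{(k)}\|_\infty\le\tfrac12P_k(f)\qquad\text{whenever }m\le c_0\min\{N(f),n\}.\tag{15}$$

Let $M_0$ come from Lemma B.2. Put $M=\max\{8C_1,M_0^{k+1/2}\}$, and let $\eta$ come from Lemma B.1. Neither these constants nor the event in Lemma B.2 depend on $\Omega$.

On that event, suppose that an $\Omega$-fit $\hat f$ has $\|\hat f-f^*\|_n^2\le\eta\nu^2m_1$. Lemma B.1 gives $\mu_{\hat f}(J)\ge M\delta^{\ell-k}$ and $N(\hat f)\ge M_0m_1$. Let $m$ be the integer supplied by Lemma B.2.

Let $\pi$ be the equal mixture of the uniform distributions on $[-2\delta,2\delta]$ and on the whole circle. The measure $\mu_{\hat f}\star\pi$ is a weak limit of convex combinations of rotations of $\mu_{\hat f}$. By properties 1 and 2, $\Phi(\mu_{\hat f}\star\pi)\le\Omega(\hat f)$. This measure has density

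$$\frac{\mu_{\hat f}([x-2\delta,x+2\delta])}{8\delta}+\frac12P_k(\hat f)\ \ge\ \frac M8\delta^{\ell-k-1}1_J(x)+\frac12P_k(\hat f).$$

By (14) and (15), the density dominates $|(g+u_m)^{(k)}|$. Property 3 now gives $\Omega(g+u_m)\le\Omega(\hat f)$. The conclusion of Lemma B.2 then contradicts (7). ∎

### B.3 Proof of Theorem 4

*Upper bounds.* The map $p'\mapsto\gamma(\ell,p')$ decreases continuously from $\infty$ to $0$ on $(0,2)$. Choose $p'\ge p$ with $\gamma(\ell,p')=\min\{\gamma(\ell,p),\gamma(k,q)\}$. Then $s(\ell,p')=t$ and $\mathcal B_{\ell,p}\subset\mathcal B_{\ell,p'}$. By (6), every $f^*\in\mathcal B_{\ell,p}$ has $N_{\ell,p'}(f^*)\le\nu^{-1/(t+1/2)}$, which is at most $n$ for large $n$. Theorem 3 with $g=f^*$ gives the upper bound in (a).

Next choose $p_1$ with $\gamma(\ell,p_1)=\gamma(k,q)$. Since $P_{\ell,p_1}(f_\ell)=1$, we have $N_{\ell,p_1}(f_\ell)=m_1$. Theorem 3 then gives the upper bound in (b).

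*Lower bound in (b).* Lemma 1, applied to $f_\ell$ with exponent $p_1$ and $m=\lceil m_1\rceil$, provides a spline $g$ satisfying (13). Let $\psi$ be the B-spline of degree $k-1$ with knots $0,1/k,\dots,1$. Then $P_{k,q}(u_m)\le Cm(\nu m^{k-1/2})^q$, so $N(u_m)\le C_2m$. Apply Lemma B.2 with $c_0=\min\{1/4,1/(2C_2)\}$.

By Lemma B.1, there is $\eta\in(0,1]$ such that $\|\hat f-f^*\|_n^2\le\eta\nu^2m_1$ forces $N(\hat f)\ge\max(M_0,2K)m_1$. For such an $\hat f$, the integer $m$ of Lemma B.2 satisfies

$$N(g+u_m)\le Km_1+C_2c_0N(\hat f)\le N(\hat f).$$

Thus $P_{k,q}(g+u_m)\le P_{k,q}(\hat f)$, and $\hat f$ violates (7). This proves (b).

*The minimax lower bound.* This is the standard hypercube argument. Construct $\psi_{m,i}$ from the B-spline of degree $\ell-1$ with equally spaced knots on $[0,1]$, using the indicator of $(0,1]$ when $\ell=1$. For $\zeta\in\{-1,1\}^m$, let $f_\zeta=\nu\sum_i\zeta_i\psi_{m,i}$. Its $(\ell-1)$th derivative is a step function with at most $Cm$ jumps and is bounded by $C\nu m^{\ell-1/2}$. Therefore

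$$P_{\ell,p}(f_\zeta)\le Cm(\nu m^{\ell-1/2})^p\le1\qquad\text{for }m=\lfloor c\nu^{-1/(t_0+1/2)}\rfloor.$$

Under the uniform prior on $\zeta$, the sufficient statistics $\langle y,\psi_{m,i}\rangle_n/\nu$ are the signs $\zeta_i$ plus independent standard normal errors. Every estimator thus has Bayes risk at least $c\nu^2m\asymp n^{-2t_0/(2t_0+1)}$.

*Conclusion.* Since $f_\ell\in\mathcal B_{\ell,p}$, the last two lower bounds together give the lower bound in (a). For small enough $q$ we have $t=t_0$, so the minimax lower bound is attained. Finally, $t=t_0$ if and only if $\gamma(k,q)\ge\gamma(\ell,p)$. For $p=1$ this is $2/q-1\ge(2k-1)/(2\ell-1)$, which is $q\le q^*$. ∎

## C Computation

We reduce (8) to a shortest path problem by restricting knots and coefficients to fine grids.

**Proof of Proposition 1.** Rescale so that $\sigma=1$, and put $Y=n+\|y\|_n$. It suffices to treat each $m\le n$ separately. We need only consider functions whose criterion is no larger than that of $f=0$. These satisfy $\|f\|_n\le2Y$ and $P_k(f)\le P_{k,q}(f)^{1/q}\le Y^C$. Such an $f$ is within $P_k(f)$ of its Taylor polynomial of degree $k-1$ at $0$, and the same is true of their derivatives up to order $k-1$. Lagrange interpolation at $k$ design points then bounds $f,\dots,f^{(k-1)}$ by $Y^C$.

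Let $L$ be a multiple of $n$. Replace $f^{(k-1)}$ on each interval $[i/L,(i+1)/L)$ by its value at $i/L$. Round each jump of this step function toward zero to a multiple of $L^{-2}$. Round $f(0),\dots,f^{(k-1)}(0)$ to multiples of $L^{-2}$, and integrate $k-1\ge1$ times. These operations do not increase $P_{k,q}$, and they change $f$ uniformly by at most $\{P_k(f)+k+1\}/L$. For some $L\le Y^C$, the criterion therefore increases by at most $\nu^2=1/n$.

At each point $i/L$, the vector of derivatives of orders $0,\dots,k-1$ of the rounded function has entries that are bounded by $Y^C$ and are multiples of $1/\{(k-1)!L^{k+1}\}$. There are polynomially many such vectors. The vector at $(i+1)/L$ is determined by the vector at $i/L$ and one jump $\beta$. The criterion is a sum of a cost $\lambda_m|\beta|^q$ for each transition, a squared residual divided by $n$ at each design point, and a constant. Its minimum over these functions is thus a shortest path in a layered graph of polynomial size, which dynamic programming finds. ∎
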